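# The Price of Dropping Arc Variables in the Maximum Weight Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Maximum Weight Connected Subgraph Problem* (MWCS) can be modeled by directed cuts on arc variables or, following Álvarez-Miranda, Ljubić and Mutzel, by node separators without arc variables. We determine how far apart the two LP relaxations can be for the problem without side constraints. On undirected graphs, every solution of the node-separator relaxation becomes feasible for the arc-based relaxation when each node value is multiplied by a suitable factor between one and two, with the root variables unchanged. Consequently, if LP bounds are measured by their distance from the sum of the positive weights, the worst-case ratio between the two models is exactly 2. On digraphs with $k$ nodes of positive weight this ratio is exactly $k$, and it is $\Theta(\sqrt k)$ if the root is prescribed. We also deduce that every capacitated hypergraph has a fractional orientation in which each vertex keeps half of its own connectivity to a given root.

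## 1 Introduction

In the *Maximum Weight Connected Subgraph Problem* (MWCS), the nodes of a (di)graph carry weights of either sign, and one looks for a heaviest node set that is reachable, inside the set, from one of its members. Applications include the detection of functional modules in biological networks [2, 6] and forest planning [4].

Dittrich et al. [6] solved the MWCS with the directed cut model for the Prize-Collecting Steiner Tree Problem [11], which has a variable for every arc. Álvarez-Miranda, Ljubić and Mutzel [1] proposed a model with only $2n$ variables, built on generalized node-separator inequalities. Related inequalities were studied by Wang, Buchanan and Butenko [14] and are used in the Steiner tree solver of Fischetti et al. [7].

Proposition 3 of [1] states that the node-separator relaxation is the projection of the arc-based one. Only one of the two inclusions holds. The argument for the other overlooks that flows to different nodes may enter the same node along different arcs. Rehfeldt, Franz and Koch [13] compared node-based and arc-based relaxations and found the latter to be stronger, and we do not claim this fact as new. It raises a quantitative question: *how much of the LP bound can be lost by dropping the arc variables?*

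For edge-weighted Steiner trees, the undirected and the directed cut relaxation are within a factor two, because every edge can be bought in both directions. With node weights, this argument charges a node once for each of its neighbors. Comparing both models with the integer optimum does not give a constant either. For the rooted, undirected problem in minimization form, the integrality gap is $O(\log n)$ [9], and set cover instances attain this order in both models.

The closest earlier result is an orientation theorem of Király and Lau [8], reproved in [3]. If a set of terminals is $2q$-hyperedge-connected in a hypergraph, then one tail can be chosen in each hyperedge so that a given terminal has $q$ hyperarc-disjoint paths to each of the others. In our setting, this yields a factor two when the root is prescribed and only the nodes of value one have to keep their value. With threshold rounding, it gives a larger constant for the objective function in the rooted case. In an LP solution of the MWCS, however, each node has its own connectivity requirement. Moreover, the root is spread over many nodes, and the root variables cannot be doubled because they sum to one.

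**Our Contribution:** We prove that on undirected graphs, for every point $(x,y)$ of the node-separator relaxation, the projection of the arc-based relaxation contains a point $(x,y')$ with
$$y\le y'\le 2y-x .$$
Here $x$ and $y$ are the root and node variables. The projection statement of [1] is therefore true on undirected graphs up to a factor two in each coordinate. The main tool is an inequality for longest chains in partially ordered sets.

We also settle the directed case, up to a constant factor when the root is prescribed. Let the *loss* of a model be the sum of the positive weights minus its LP bound, and let $k$ be the number of nodes of positive weight. The supremum of the ratio between the losses of the arc-based and the node-separator model is as follows.

| | free root | prescribed root |
|---|---|---|
| undirected graphs | $2$ | $2$ |
| digraphs, given $k\ge2$ | $k$ | between $(\sqrt k-1)/2$ and $2\sqrt k$ |

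The lower bound in the last entry uses the instances of Zosin and Khuller [15]. All results concern the basic models, without cardinality, budget or further strengthening constraints.

Section 2 presents the models, and Section 3 describes the dual certificates used in all upper bounds. Undirected graphs are treated in Section 4 and digraphs in Section 5.

## 2 MIP Formulations for the MWCS

**Notation and Preliminaries:** Let $G=(V,A)$ be a loopless digraph with $n$ nodes and weights $p\in\mathbb Q^V$. An undirected graph is identified with the digraph that has both orientations of each edge. An arc $(u,v)$ *enters* $S\subseteq V$ if $u\notin S$ and $v\in S$. We write $\delta^-(S)$ for the set of these arcs and $D^-(S)$ for the set of their tails. For a vector $a$, we put $a(F)=\sum_{i\in F}a_i$.

Both models maximize $\sum_v p_vy_v$. The variable $y_v$ selects node $v$, and $x_v$ makes it the root, so that
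$$x(V)=1,\qquad x\ge0. \tag{1}$$
To *prescribe the root* $r$ means to add the equation $x_r=1$ to both models.

### 2.1 The Prize-Collecting Steiner Tree Model

The model $(PCStT)$ has additional variables $z\ge0$ on the arcs, and the constraints
$$x_v+z(\delta^-(v))=y_v\qquad \forall v\in V, \tag{2}$$
$$x(S)+z(\delta^-(S))\ge y_\ell\qquad \forall S\subseteq V,\ \ell\in S. \tag{3}$$
This is the model of [1, Sect. 3.1], with $x_v$ in place of the arc from the artificial root to $v$. We allow every node to be the root. Let $\mathscr P(PCStT)$ be the set of real vectors $(x,y)$ that satisfy (1)–(3) together with some $z\ge0$.

### 2.2 The Node-Separator Model

The relaxation $\mathscr P(CUT)$ is defined by (1), by $x\le y$, and by
$$x(W)+y(D^-(W))\ge y_\ell\qquad\forall W\subseteq V,\ \ell\in W. \tag{4}$$
The choice $W=V$ gives $y\le1$.

In [1] the inequalities read $x(W_{N,\ell})+y(N)\ge y_\ell$, where $N$ separates some node from $\ell$, and $W_{N,\ell}$ is the set of nodes that reach $\ell$ in $G-N$. The two systems are equivalent. In one direction, $D^-(W_{N,\ell})\subseteq N$. In the other, $N=D^-(W)$ gives $W_{N,\ell}\subseteq W$, and if $W\cup N=V$, then (4) follows from (1) and $x\le y\le1$. We regard a node that cannot reach $\ell$ as separated from it by any set. Neither this convention nor the one in Section 2.1 matters for strong digraphs with $n\ge2$.

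We have $\mathscr P(PCStT)\subseteq\mathscr P(CUT)$, as shown in [1]. Indeed, apply (3) to $W\cup D^-(W)$, and use (2) for the nodes of $D^-(W)$.

**Observation 1** *Let $(x,y)\in\mathscr P(CUT)$, and let $W,N\subseteq S\subseteq V$ with $D^-(W)\subseteq N$. Then $y_\ell-x(S)\le (y-x)(N)$ for all $\ell\in W\cup N$.*

For $\ell\in N$, this follows from $x_\ell\le x(S)$. For $\ell\in W$, write the left-hand side of (4) as $x(W\cup D^-(W))+(y-x)(D^-(W))$.

**Observation 2** *Suppose that $y_\ell$ units of flow can be sent to $\ell$ along directed paths, possibly of length zero, so that at most $x_v$ units start at each node $v$ and at most $y_v$ units visit each node $v\ne\ell$. Then all inequalities (4) for $\ell$ hold.*

The reason is that each path starts in $W$ or visits $D^-(W)$.

### 2.3 Measuring the Difference Between the Models

Let $V^+$ and $V^-$ be the sets of nodes of positive and of negative weight, and assume $k=|V^+|\ge1$. For a model $M$ with LP bound $v_{LP}(M)$, define
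$$L(M)=p(V^+)-v_{LP}(M)=\min_{(x,y)\in\mathscr P(M)}\Big\{\sum_{v\in V^+}p_v(1-y_v)+\sum_{v\in V^-}|p_v|\,y_v\Big\}. \tag{5}$$
Thus the loss $L(M)$ is the amount by which $M$ improves on the trivial bound $p(V^+)$. It is also the LP value of the usual minimization form of the problem. We always have $L(CUT)\le L(PCStT)$.

**Lemma 1.** *For every $k\ge2$ there is an undirected path with $v_{LP}(PCStT)=1$, $v_{LP}(CUT)\ge(k+1)/2$ and $L(PCStT)\ge 2L(CUT)>0$. There is also an undirected cycle with prescribed root for which $L(PCStT)\ge k$ and $L(CUT)\le(k+1)/2$.*

*Proof.* Give a path on $2k-1$ nodes the weights $1,-1,1,\dots,-1,1$. Put $x=1/2$ on its two ends, $y=1$ on $V^+$ and $y=1/2$ on $V^-$. By Observation 2 this point lies in $\mathscr P(CUT)$, so $L(CUT)\le(k-1)/2$. A point of loss zero would have $y=1$ on $V^+$ and $y=0$ on $V^-$. By (4) it would need $x=1$ on all of $V^+$, which is impossible.

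In $(PCStT)$, constraints (2) and (3) for an edge $S=\{u,v\}$ and $\ell=u$ imply $z_{uv}+z_{vu}\le y_v$. Choose $v$ as the negative end of each edge and sum over the edges. This gives
$$y(V)-1=z(A)\le2y(V^-). \tag{6}$$
Hence $v_{LP}(PCStT)\le1$, a single node attains this value, and $L(PCStT)=k-1$.

For the second claim, take a cycle on $2k+2$ nodes with weights $0,-1,1,-1,\dots,1,-1$, rooted at the node of weight zero. The point with $y=1/2$ on $V^-$ and $y=1$ elsewhere shows $L(CUT)\le(k+1)/2$. Inequality (6) holds again. Since the root has value one, it now gives $v_{LP}(PCStT)\le0$. □

The path shows that the ratio of the LP bounds themselves can grow linearly in $n$ even on the simplest graphs. This is why we compare losses.

## 3 From Node Values to Arc Values

**Definition 1** *Let $(x,y)\in\mathscr P(CUT)$, $\emptyset\ne T\subseteq V$ and $\beta\ge1$. A $(T,\beta)$-repair of $(x,y)$ is a point $(x,y')\in\mathscr P(PCStT)$ with $y'_t\ge y_t$ for all $t\in T$ and $y'\le x+\beta(y-x)$.*

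A repair satisfies $y'\le\beta y$. By (5), if an optimal solution of the $(CUT)$ relaxation has a $(V^+,\beta)$-repair, then
$$L(PCStT)\le\beta\,L(CUT). \tag{7}$$
Since $x$ is unchanged, this also holds when the root is prescribed.

For a set $S$ that meets $T$, let $f(S)=\max\{y_t\mid t\in S\cap T\}$, and fix a node $t(S)\in S\cap T$ that attains the maximum. The first part of the next proof is a capacitated form of Lovász's argument for preserving all connectivities from a root with minimum in-degrees [12].

**Lemma 2.** *If $(x,y)\in\mathscr P(CUT)$ has no $(T,\beta)$-repair, then there are integers $c_v\ge0$, $v\in V$, and a finite multiset $\mathscr L$ of sets meeting $T$ such that*

(a) *every arc $(u,v)$ enters at most $c_v$ members of $\mathscr L$, and*

(b) $\displaystyle\sum_{S\in\mathscr L}\big(f(S)-x(S)\big)>\beta\sum_{v\in V}c_v(y_v-x_v)$.

*Proof.* Consider the system
$$z\ge0,\qquad z(\delta^-(v))\le\beta(y_v-x_v)\quad\forall v,\qquad z(\delta^-(S))\ge f(S)-x(S)\quad\forall S\text{ meeting }T. \tag{8}$$
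We show that a solution $z$ yields a repair. Let $y'_v=\min_{S\ni v}\{x(S)+z(\delta^-(S))\}$. Then $y'\ge y$ on $T$, and $y'\le x+\beta(y-x)$.

Among the vectors $0\le z'\le z$ for which $(x,y',z')$ satisfies (3), choose one that minimizes $z'(A)$. The function $d(S)=x(S)+z'(\delta^-(S))$ is submodular, and $\min_{S\ni v}d(S)=y'_v$. Fix $v$, and let $S_v$ be an inclusion-wise minimal set attaining this minimum.

By the choice of $z'$, each arc $(u,v)$ with $z'_{uv}>0$ enters a set $S$ such that $d(S)=y'_\ell$ for some $\ell\in S$. Then
$$y'_v+y'_\ell=d(S_v)+d(S)\ge d(S_v\cap S)+d(S_v\cup S)\ge y'_v+y'_\ell .$$
Thus $d(S_v\cap S)=y'_v$, so $S_v\subseteq S$, and $(u,v)$ enters $S_v$. It follows that $d(\{v\})\le d(S_v)=y'_v$. Hence (2) holds, and $(x,y')$ is a repair.

So (8) is infeasible. Farkas' lemma gives nonnegative multipliers for its constraints. They can be taken integral because the coefficient matrix is integral. The multipliers of the node constraints are the numbers $c_v$, and those of the cut constraints are the multiplicities in $\mathscr L$. □

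## 4 Polyhedral Study for Undirected Graphs

We will refute the certificate of Lemma 2 by assigning to each $S\in\mathscr L$ a node separator inside $S$, in such a way that node $v$ is used at most $2c_v$ times. The separators come from the inclusion order on $\mathscr L$. Because the values $y_t$ differ, the uncrossing that we use need not make this order a forest, so we work with arbitrary partial orders.

### 4.1 Stems in Partially Ordered Sets

Fix a finite partially ordered set. For a subset $R$, let $h(R)$ be the largest size of a chain in $R$, with $h(\emptyset)=0$. An element of $R$ is *critical in $R$* if it lies in every longest chain of $R$, that is, if deleting it lowers $h$ by one. The critical elements are pairwise comparable. We use two facts about an element $a$ that is critical in $R$. Here ${\uparrow}a=\{b\mid b\ge a\}$.

**(F1)** Deleting $a$ from a longest chain of $R$ gives a longest chain of $R\setminus\{a\}$. Hence every element that is critical in $R\setminus\{a\}$ is critical in $R$.

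**(F2)** The longest chains of $R$ are exactly the unions of a longest chain of $R\cap{\uparrow}a$ and a longest chain of $\{b\in R\mid b<a\}$. Hence $R$ and $R\cap{\uparrow}a$ have the same largest critical element.

An *up-set* is a set $X$ with ${\uparrow}a\subseteq X$ for all $a\in X$. Positions in a chain are counted from the top, starting with one, and a *top segment* of a chain consists of its first few elements, possibly none.

**Definition 2** *Given an up-set $X$, repeatedly delete the largest critical element of the current set, until there is no critical element. The set $K(X)$ of deleted elements is the* stem *of $X$. We write $K_a=K({\uparrow}a)$.*

**Lemma 3.** *Let $X$ and $Y$ be up-sets.*

1. *$K(X)$ is contained in every longest chain of $X$, and its elements are deleted in decreasing order.*
2. *If $a\in K(X)$, then $K(X)\cap{\uparrow}a=K_a$. In particular, top segments of stems are stems, and $K(X)\cap K(Y)$ is a top segment of both $K(X)$ and $K(Y)$.*
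3. *$h(X\setminus K(Y))=h(X)-|K(X)\cap K(Y)|$.*
4. *If $a\in X$ is comparable with all elements of $X$, then $a\in K(X)$.*
5. *If $b$ has position $i$ in a longest chain of $X$, then $h({\uparrow}b)=i$ and $K(X)\cap{\uparrow}b\subseteq K_b$.*

*Proof.* 1. This follows from (F1).

2\. By (F1), $a$ is critical at every stage up to its deletion. By (F2), the procedures for $X$ and for ${\uparrow}a$ therefore make the same deletions up to and including $a$. By part 1, the procedure for ${\uparrow}a$ then stops.

3\. Let $K(Y)=\{a_1>\dots>a_m\}$ and $J_j=\{a_1,\dots,a_j\}$. By part 2, $J_j=K_{a_j}$ for $j\ge1$. It suffices to show that $a_j$ is critical in $X\setminus J_{j-1}$ if and only if $a_j\in K(X)$.

If $a_j\in K(X)$, then by part 2 the procedure for $X$ deletes it from $X\setminus J_{j-1}$, so it is critical there.

Conversely, let $a=a_j$ be critical in $X\setminus J_{j-1}$, and put $e=h(\{b\in X\mid b<a\})$. We have ${\uparrow}a\subseteq X$, and (F2) gives
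$$h(X\setminus J_{j-1})=e+h({\uparrow}a\setminus J_{j-1})=e+h({\uparrow}a)-(j-1)\le h(X)-(j-1).$$
Hence $a_i$ is critical in $X\setminus J_{i-1}$ for every $i\le j$. By (F1), $a$ is critical in each of these sets. By (F2), the largest critical element of $X\setminus J_{i-1}$ is that of ${\uparrow}a\setminus J_{i-1}$, which is $a_i$. So the procedure for $X$ deletes $a_1,\dots,a_j$.

4\. Such an element is critical in every subset of $X$ that contains it, so the procedure cannot stop before deleting it.

5\. Let $C$ be the chain, and let $C'$ consist of its elements below $b$. Any chain in ${\uparrow}b$ can be extended by $C'$, which proves $h({\uparrow}b)=i$. For the same reason,
$$h({\uparrow}b\setminus K(X))+|C'\setminus K(X)|\le h(X\setminus K(X))=|C\setminus K(X)| ,$$
where we used $K(X)\subseteq C$. Thus $h({\uparrow}b\setminus K(X))\le i-|K(X)\cap{\uparrow}b|$. Part 3 now gives $|K_b\cap K(X)|\ge|K(X)\cap{\uparrow}b|$. The claim follows because $K_b\subseteq{\uparrow}b$. □

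The next lemma is the source of the factor two. Its bound does not depend on the number of up-sets, which in our application grows with the degree of a node.

**Lemma 4.** *Let $\mathscr X$ be a nonempty family of up-sets contained in a set $Z$, with $|Z\setminus X|\le c$ for all $X\in\mathscr X$. Then at most $2c$ elements belong to the stem of some but not all members of $\mathscr X$.*

*Proof.* Let $U$ be the union and $I$ the intersection of these stems, and put
$$s(X)=h(X\setminus K(X))=h(X)-|K(X)|.$$
Choose $X_1\in\mathscr X$ that minimizes $s$, and let $J=K(X_1)$ and $s_1=s(X_1)$. The sets $K(X)\cap J$ for $X\in\mathscr X$ are top segments of $J$, so the smallest of them is $I$. Among the members with $K(X)\cap J=I$, choose $X_2$ that minimizes $s$, and let $s_2=s(X_2)\ge s_1$. We prove
$$|J\setminus I|\le c+(s_2-s_1)\qquad\text{and}\qquad|U\setminus J|\le c-(s_2-s_1). \tag{9}$$
Adding these inequalities proves the lemma.

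The first inequality follows from Lemma 3(3):
$$s_1+|J\setminus I|=h(X_1)-|I|=h(X_1\setminus K(X_2))\le s_2+|X_1\setminus X_2|\le s_2+c .$$

For the second, define
$$\kappa(b)=h({\uparrow}b\setminus J)=h({\uparrow}b)-|K_b\cap J| .$$
Every $b\in X_1$ has $\kappa(b)\le h(X_1\setminus J)=s_1$. As $|Z\setminus X_1|\le c$, it suffices to find $|U\setminus J|+s_2-s_1$ distinct elements of $Z$ with $\kappa>s_1$. We use the following consequence of Lemma 3(2), valid for every up-set $X$:
$$a\in K(X)\setminus J\quad\Longrightarrow\quad K(X)\cap J=K_a\cap J. \tag{10}$$

*One element for each $a\in U\setminus J$.* Choose $X^a\in\mathscr X$ with $a\in K(X^a)$. By (10), $K_a\cap J=K(X^a)\cap J\supseteq I$. Put $\sigma(a)=s_2$ if $K_a\cap J=I$, and $\sigma(a)=s_1$ otherwise. In both cases $s(X^a)\ge\sigma(a)$.

A longest chain of $X^a$ contains $a$ at position $h({\uparrow}a)$, and it has $|K(X^a)|+s(X^a)\ge|K_a|+\sigma(a)$ elements. Let $b(a)$ be the element of such a chain at position
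$$\max\{h({\uparrow}a),\ |K_a|+\sigma(a)\}. \tag{11}$$
Then $b(a)\le a$. By Lemma 3(5), the number (11) equals $h({\uparrow}b(a))$, and $a\in K_{b(a)}$. By (10), $K_{b(a)}\cap J=K_a\cap J$. Therefore
$$\kappa(b(a))\ge\sigma(a)+|K_a\setminus J|>\sigma(a)\ge s_1. \tag{12}$$

Suppose that $b(a)=b(a')=b$ with $a\ne a'$. Both $a$ and $a'$ lie in the chain $K_b$, say $a'<a$. Since $K_a\cap J=K_b\cap J=K_{a'}\cap J$, we have $\sigma(a)=\sigma(a')$. Both terms in (11) are then strictly larger for $a'$ than for $a$. This is impossible, because both maxima equal $h({\uparrow}b)$. So the elements $b(a)$ are distinct.

*Another $s_2-s_1$ elements.* The set $I$ is a stem, so Lemma 3(3) gives
$$h(X_2\setminus J)=h(X_2\setminus I)=h(X_2)-|I|\ge s_2 .$$
Take a longest chain of $X_2\setminus J$. It is also a longest chain of $X_2\setminus I$. Let $b$ be its element at a position $i$ with $s_1<i\le s_2$. As ${\uparrow}b\subseteq X_2$, the maximality of the chain implies
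$$\kappa(b)=h({\uparrow}b\setminus J)=i=h({\uparrow}b\setminus I).$$
By Lemma 3(3), $|K_b\cap J|=|K_b\cap I|$, and so $K_b\cap J\subseteq I$. If $b$ were equal to some $b(a)$, we would have $K_a\cap J=I$ and $\sigma(a)=s_2$. Then (12) would give $\kappa(b)>s_2\ge i$, a contradiction. These $s_2-s_1$ elements are therefore new, which proves (9). □

### 4.2 Comparison of the Two Relaxations

**Proposition 1** *Let $G$ be undirected. For every $(x,y)\in\mathscr P(CUT)$ there is a point $(x,y')\in\mathscr P(PCStT)$ with $y\le y'\le2y-x$.*

*Proof.* Suppose that there is no $(V,2)$-repair, and take $c$ and $\mathscr L$ from Lemma 2. Keeping $c$ and $|\mathscr L|$ fixed, choose $\mathscr L$ subject to (a) and (b) so that $\sum_{S\in\mathscr L}|S|^2$ is maximum. We claim that
$$S,S'\in\mathscr L,\ \ t(S)\in S'\quad\Longrightarrow\quad S\subseteq S'\ \text{ or }\ S'\subseteq S. \tag{13}$$
Otherwise, replace $S$ and $S'$ by their intersection and their union. No arc enters more members than before, and the sum of the terms $x(S)$ is unchanged. Moreover, $f(S\cap S')=f(S)$ and $f(S\cup S')\ge f(S')$. So (a) and (b) still hold, while the sum of squares increases. This proves (13).

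Order $\mathscr L$ by inclusion, with the copies of each set ordered linearly among themselves. For $v\in V$, define the up-set $X_v=\{S\in\mathscr L\mid v\in S\}$ and the family of up-sets
$$\mathscr X_v=\{X_v\}\cup\{X_u\cap X_v\mid u\text{ is adjacent to }v\}.$$
By (a), each member of $\mathscr X_v$ misses at most $c_v$ elements of $X_v$. For $S\in\mathscr L$, let
$$W_S=\{v\mid S\in K(X)\text{ for all }X\in\mathscr X_v\},$$
$$N_S=\{v\mid S\in K(X)\text{ for some but not all }X\in\mathscr X_v\}.$$
These sets have the following properties.

- $W_S\cup N_S\subseteq S$, since all stems of members of $\mathscr X_v$ lie in $X_v$.
- $t(S)\in W_S\cup N_S$, since $S\in K(X_{t(S)})$ by (13) and Lemma 3(4).
- $D^-(W_S)\subseteq N_S$. Indeed, if $v\in W_S$ and $u$ is adjacent to $v$, then $S\in K(X_u\cap X_v)$. Because $G$ is undirected, $X_u\cap X_v$ also belongs to $\mathscr X_u$. Hence $u\in W_S\cup N_S$.

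Observation 1 gives $f(S)-x(S)\le(y-x)(N_S)$. By Lemma 4, each node $v$ lies in $N_S$ for at most $2c_v$ members $S$. Summing over $\mathscr L$, we obtain
$$\sum_{S\in\mathscr L}\big(f(S)-x(S)\big)\le2\sum_{v\in V}c_v(y_v-x_v),$$
which contradicts (b). □

For rational input, $y'$ and the corresponding arc values can be found in polynomial time by linear programming, since (3) can be separated by maximum flow computations.

**Proposition 2** *Let $G$ be undirected, with a free or a prescribed root. Then*
$$L(CUT)\le L(PCStT)\le2\,L(CUT).$$
*Moreover, if $\hat p$ arises from $p$ by doubling the negative weights, then*
$$v_{LP}(CUT;\hat p)\le v_{LP}(PCStT;p)\le v_{LP}(CUT;p).$$
*The constant 2 in the first statement is best possible for both variants, and so is the constant in Proposition 1.*

*Proof.* The first statement is (7). For the second, the point of Proposition 1 satisfies $\sum_vp_vy'_v\ge\sum_v\hat p_vy_v$. Lemma 1 shows that the constants cannot be improved. □

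In particular, on an undirected instance where the $(PCStT)$ relaxation is exact, the $(CUT)$ relaxation closes at least half of the gap between $p(V^+)$ and the optimum.

### 4.3 An Application to Hypergraph Orientations

Consider a hypergraph with hyperedge capacities $g_e\ge0$ and a root $r$. Let $\lambda(v)$ be the maximum value of a flow from $r$ to $v$, where at most $g_e$ units may pass through hyperedge $e$. A *fractional orientation* splits each $g_e$ into nonnegative parts $g_{u,e}$, $u\in e$. At most $g_{u,e}$ units may then enter $e$ from $u$, and they may leave at any vertex of $e$.

**Proposition 3** *There is a single fractional orientation that admits, for each $v\ne r$, a flow of value $\lambda(v)/2$ from $r$ to $v$.*

*Proof.* Scale the capacities so that $\sum_eg_e\le1$. In the undirected incidence graph, give each hyperedge node $e$ capacity $g_e$ and all other nodes capacity one. Let $y_v$ be the maximum flow from $r$ to $v$ under these node capacities, end nodes included, and let $y_r=x_r=1$. Then $y_e\le g_e$, and $y_v=\lambda(v)$ for the hypergraph vertices $v\ne r$.

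The part of a flow to $\ell$ that visits $v$ can be cut off at $v$, so its value is at most $y_v$. By Observation 2, $(x,y)\in\mathscr P(CUT)$. Proposition 1 gives arc values $z$ with $z(\delta^-(e))\le2g_e$. By (3) and the max-flow min-cut theorem, they support a flow of value $\lambda(v)$ to each vertex $v\ne r$. Any splitting with $g_{u,e}\ge z_{ue}/2$ proves the claim. □

This extends the fractional form of the theorem of Király and Lau [8] from one common requirement to the individual connectivities of all vertices. It does not imply their integral statement.

## 5 Polyhedral Study for Digraphs

### 5.1 Upper Bounds

We now read the certificate as a family of node potentials, a standard view of the dual of the directed cut relaxation (see, e.g., [5]). For $\psi:V\to\mathbb R_{\ge0}$, let $\Delta\psi(v)$ be the maximum of zero and the differences $\psi(v)-\psi(u)$ over all arcs $(u,v)$.

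**Lemma 5.** *For $(x,y)\in\mathscr P(CUT)$, $t\in V$ and $\psi\ge0$,*
$$\psi(t)\,y_t-\sum_{v}x_v\psi(v)\le\sum_v(y_v-x_v)\,\Delta\psi(v).$$

*Proof.* For $0\le\theta<\psi(t)$, let $S=\{v\mid\psi(v)>\theta\}$, and let $N$ be the set of heads of the arcs entering $S$. Apply Observation 1 with $W=S\setminus N$ and $\ell=t$, and integrate over $\theta$. A node $v$ lies in $S$ for a set of values $\theta$ of measure at most $\psi(v)$, and in $N$ for a set of measure at most $\Delta\psi(v)$. □

**Proposition 4** *Let $G$ be a digraph, $(x,y)\in\mathscr P(CUT)$ and $|T|=k\ge1$. Then $(x,y)$ has a $(T,k)$-repair. If $x_r=1$ for some node $r$, it also has a $(T,2\sqrt k)$-repair. Hence $L(PCStT)\le|V^+|\,L(CUT)$ in general, and $L(PCStT)\le2\sqrt{|V^+|}\,L(CUT)$ if the root is prescribed.*

*Proof.* Suppose that there is no $(T,\beta)$-repair for the stated $\beta$, and take $c$ and $\mathscr L$ from Lemma 2. If $x_r=1$, discard the members that contain $r$. They have $f(S)-x(S)\le0$, so (b) remains true.

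For $t\in T$, let $\varphi_t(v)$ be the number of members $S$ with $t(S)=t$ and $v\in S$. The left-hand side of (b) equals
$$\sum_{t\in T}\Big(\varphi_t(t)\,y_t-\sum_vx_v\varphi_t(v)\Big), \tag{14}$$
and (a) implies
$$\sum_{t\in T}\max\{0,\varphi_t(v)-\varphi_t(u)\}\le c_v\qquad\forall(u,v)\in A. \tag{15}$$
In particular, $\Delta\varphi_t(v)\le c_v$. By Lemma 5, (14) is at most $k\sum_vc_v(y_v-x_v)$. This contradicts (b) for $\beta=k$.

Now let $x_r=1$ and $m=\lceil\sqrt k\rceil$. Let $\mu(v)$ be the average of the $m$ largest of the $k$ numbers $\varphi_t(v)$, and put $\psi_t=\max\{\varphi_t,\mu\}$. By (15), we have $\Delta\mu(v)\le c_v/m$.

Fix $v$. At most $m-1$ indices $t$ have $\varphi_t(v)>\mu(v)$, and for these $\Delta\psi_t(v)\le\Delta\varphi_t(v)\le c_v$. For all other indices, $\Delta\psi_t(v)\le\Delta\mu(v)\le c_v/m$. Hence
$$\sum_{t\in T}\Delta\psi_t(v)\le\Big(m-1+\frac km\Big)c_v\le2\sqrt k\,c_v .$$
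Since $\psi_t(r)=\varphi_t(r)=0$ and $\psi_t(t)\ge\varphi_t(t)$, Lemma 5 applied to the functions $\psi_t$ bounds (14) by $2\sqrt k\sum_vc_v(y_v-x_v)$. This contradicts (b) for $\beta=2\sqrt k$.

The statements on losses follow from (7). □

### 5.2 Lower Bounds

**Proposition 5** *For every $k\ge2$ there is an acyclic digraph with $2k+1$ nodes, $k$ of them of positive weight, for which the models with free root satisfy $L(PCStT)=1$ and $L(CUT)=1/k$.*

*Proof.* Take nodes $a_1,\dots,a_k$ of weight zero, a node $w$ of weight $-1$, and nodes $t_1,\dots,t_k$ of weight one. The arcs are $(a_i,w)$ and $(w,t_i)$ for all $i$, and $(a_j,t_i)$ for $j\ne i$.

Put $x_{a_i}=y_{a_i}=y_w=1/k$ and $y_{t_i}=1$. Node $t_i$ receives $1/k$ units directly from each $a_j$ with $j\ne i$, and $1/k$ units from $a_i$ through $w$. By Observation 2 this point lies in $\mathscr P(CUT)$, so $L(CUT)\le1/k$.

In $(PCStT)$, the only arc entering $S_i=\{t_i,w\}\cup\{a_j\mid j\ne i\}$ is $(a_i,w)$. Summing (3) over these sets gives
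$$\sum_iy_{t_i}\le\sum_ix_{t_i}+(k-1)\sum_ix_{a_i}+kx_w+z(\delta^-(w))\le(k-1)+y_w .$$
Thus $L(PCStT)\ge1$. By Proposition 4, both bounds hold with equality. □

For a prescribed root, we use constructions designed for the integrality gap of the directed Steiner tree relaxation. Following [10, Sect. 3], consider a bipartite graph with sides $B_1$ and $B_2$, in which all nodes of $B_i$ have degree $d_i$. Its edges are partitioned into $k$ matchings $M_t$, $t\in T$, of a common size $q$. For $v\in B_2$, let $T_v$ be the set of indices $t$ such that $M_t$ covers $v$. We call this an *$\alpha$-system* if there are sets $Q_u\subseteq T$, $u\in B_1$, such that
$$|Q_u|\le d_1/\alpha\qquad\text{and}\qquad|T_v\setminus Q_u|\le d_2/\alpha\quad\text{for every edge }uv .$$

Zosin and Khuller [15] take as $B_1$ and $B_2$ the subsets of $T$ of sizes $m=\lfloor\sqrt k\rfloor$ and $m+1$, and let $M_t$ join each $u\not\ni t$ to $u\cup\{t\}$. Here $d_1=k-m$, $d_2=m+1$ and $T_v=v$. With $Q_u=u$, this is a $(\sqrt k-1)$-system for every $k\ge2$. Li and Laekhanukit [10, Sect. 4] construct arbitrarily large $\alpha$-systems with $\alpha=\Omega\big((|B_1|+|B_2|+k)^{0.0418}\big)$.

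**Proposition 6** *For every $k\ge2$ there is an acyclic digraph with prescribed root and $k$ nodes of positive weight for which $L(PCStT)>0$ and $L(PCStT)\ge\frac12(\sqrt k-1)\,L(CUT)$. There are also arbitrarily large acyclic digraphs with prescribed root for which $L(PCStT)/L(CUT)=\Omega(n^{0.0418})$.*

*Proof.* Given an $\alpha$-system, let $V=\{r\}\cup B_1\cup B_2\cup T$. Direct the edges from $B_1$ to $B_2$, and add the arcs $(r,u)$ for $u\in B_1$ and $(v,t)$ for $t\in T_v$. The root $r$ has weight zero, the nodes of $B_i$ have weight $-d_i/\alpha$, and the nodes of $T$ have weight one.

Put $y=1/q$ on $B_1\cup B_2$ and $y=1$ elsewhere. The matching $M_t$ gives $q$ internally disjoint paths from $r$ to $t$, so this point is feasible for $(CUT)$ by Observation 2. Since $d_1|B_1|=d_2|B_2|=kq$, we get $L(CUT)\le2k/\alpha$.

For $(PCStT)$, consider the sets
$$S_t=\{t\}\cup\{v\in B_2\mid t\in T_v\}\cup\{u\in B_1\mid t\in Q_u\},\qquad t\in T.$$
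An arc $(r,u)$ enters $|Q_u|$ of them, an arc $(u,v)$ from $B_1$ to $B_2$ enters $|T_v\setminus Q_u|$ of them, and the remaining arcs enter none. Summing (3) over $t$ and using (2) yields $y(T)\le\sum_{v\in V^-}|p_v|\,y_v$. Hence $L(PCStT)\ge k$, and the ratio of the losses is at least $\alpha/2$. The two families of $\alpha$-systems give the two claims. □

## 6 Conclusion

We have quantified the loss of LP strength caused by removing the arc variables from the directed cut model of the MWCS. On undirected graphs the node-separator model is within a factor two of it in every coordinate, and this factor cannot be improved. On digraphs the worst-case ratio of the losses equals the number $k$ of positive nodes, and it falls to $\Theta(\sqrt k)$ once the root is prescribed. This gives a worst-case argument for branching on the root variables first, as the implementation in [1] does.

Two questions remain open here. For digraphs with prescribed root, we only know that the worst-case ratio, as a function of $n$, lies between $\Omega(n^{0.0418})$ and $O(\sqrt n)$. We also do not know whether Proposition 3 has an integral version, with one tail per unit-capacity hyperedge and $\lfloor\lambda(v)/2\rfloor$ hyperarc-disjoint paths to each vertex $v$.
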